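# Directed Exploration With a Hidden Monitor: The Optimal Cost of Being Greedy in the Limit

Claude

*Autonomous unpublished manuscript*

## Abstract

Parisi, Kazemipour and Bowling proved that directed exploration is greedy in the limit with infinite exploration (GLIE) when the agent is given a goal-conditioned policy of bounded diameter. We show that this policy only has to exist, and that the dynamics need not be Markovian: a hidden monitor may change the transition laws in response to the whole history. With $S$ states, $A$ actions and unknown diameter $D$, our strategy visits every state-action pair $n$ times using $(1+\varepsilon)C^*n+\tilde O(DSA\min\{D,S\})$ exploration steps, for any fixed $\varepsilon$. The constant $C^*\le SA(D+1)$ is the value of a minimum flow problem, and it is optimal for every family of transition laws available to the monitor. The additive term is minimax optimal up to logarithms. The guarantee holds almost surely, covers unequal action costs, and allows the diameter to grow almost linearly with time.

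## 1 Introduction

An agent that cannot always see its rewards must sometimes act only to obtain information. Consider a robot that has to find a supervisor before its work is graded. The search is costly, so an agent guided by its value estimates may never undertake it. Parisi et al. [1] address this by sending the agent to its least-visited state-action pair whenever that pair has fewer than $\log t/\bar\beta$ visits. If a goal-conditioned policy reaches every pair within $\bar D$ expected steps, their Theorem 1 shows that the rule is GLIE. Its proof bounds the expected number of exploration steps by

$$SA\bar D\,(\log t/\bar\beta+1).\tag{1}$$

This bound is only as good as the policy supplied. A random policy qualifies, but its $\bar D$ can be exponentially large. Even with the best policy, (1) charges a full trip for every visit. Moreover, the supervisor's movements may depend on fatigue or on earlier requests, which the robot's state does not record. There is then no fixed transition function from which to learn the policy.

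*How much exploration is needed when no goal-conditioned policy is given and the monitor has a hidden state?* We determine the leading term up to a factor $1+\varepsilon$, and the worst-case cost of learning up to logarithms. In particular, withholding the policy raises the worst-case time to visit every pair once by a factor of $\min\{D,S\}$, up to logarithms.

## 2 Problem Formulation

At time $t$ the agent observes $s_t\in\mathcal S$ and selects $a_t\in\mathcal A$, where $|\mathcal S|=S$ and $|\mathcal A|=A$. In a Monitored Markov Decision Process (Mon-MDP) [2], these are the joint environment-monitor states and actions. Our exploration never consults rewards, so we assume nothing about their observability.

Each pair has a known exploration cost $c(s,a)\in[\kappa,1]$, with $\kappa>0$. The choice $c\equiv\kappa=1$ counts steps, as in (1). We write $N_t(s,a)$ for the number of visits before time $t$. The notation $\tilde O$ hides absolute constants and powers of $\log(SAD/(\varepsilon\kappa))$.

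### 2.1 Hidden Monitors: When Transitions Are Not Markovian

Let $\mathcal F_t$ contain everything up to and including the choice of $a_t$, hidden variables included. Let $p_t$ be the law of $s_{t+1}$ given $\mathcal F_t$. The agent does not observe $p_t$.

An *envelope* $\mathcal P$ assigns to each pair a nonempty set $\mathcal P(s,a)$ of distributions on $\mathcal S$. Step $t$ *lies in* $\mathcal P$ if $p_t\in\mathcal P(s_t,a_t)$. A *monitor for* $\mathcal P$ is any history-dependent rule whose steps lie in $\mathcal P$. A *kernel* $P\in\mathcal P$ fixes one law for each pair.

An ordinary Mon-MDP has singleton sets. If part of the monitor's state is hidden, $\mathcal P(s,a)$ has one element for each hidden value. The envelope is used only in the analysis.

### 2.2 Related Work

**Mon-MDPs.** Kazemipour et al. [3] bound the number of suboptimal steps of a model-based algorithm. They use episodes and an observed Markovian monitor state.

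**Sample collection.** In an unknown communicating MDP, Tarbouriech et al. [4] collect $n$ samples of every pair in $\tilde O(DSAn+D^{3/2}S^2A)$ steps. Al-Marjani et al. [5] identify a minimum flow as the complexity of episodic coverage. They attain it within a constant factor plus a learning term, by rewarding under-visited pairs. Cheung [6] optimizes concave functions of long-run averages in communicating MDPs. The flow constant and the use of changing rewards come from this line of work, which assumes a fixed kernel.

**Unobserved opponents.** An envelope is a rectangular robust MDP, or equivalently a stochastic game. Regret bounds against an unobserved opponent are known for episodic problems with a scalar objective [7, 8, 9]. Yu et al. [10] treat vector objectives in episodic games. For known games with several mean-payoff objectives, Chatterjee and Doyen [11] show that memoryless opponents suffice, which is consistent with our defining $C^*$ through fixed kernels. We need to serve $SA$ objectives on one trajectory, without resets or knowledge of the game.

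**Techniques.** Our price schedule adapts the method of Garg and Könemann [12]. Our first learner descends from real-time search [13] and Delayed Q-learning [14]. The second combines the balanced points of Chen et al. [15] with betting among hypotheses, as in [8]. The lower bound uses path copying from persistent data structures [16].

## 3 Directed Exploration-Exploitation With Prices

> **Algorithm 1.** Input: $0<\varepsilon\le1/100$ and a nondecreasing quota $n(t)$. Set $j=0$ and repeat:
>
> 1. If $\min_{s,a}N_t(s,a)<n(t)$, run one exploration block (Algorithm 2) with budget $\tau_j=(1+\varepsilon)^j/\varepsilon$, and increase $j$ by one.
> 2. Otherwise, take one greedy action $\arg\max_a\widehat Q(s_t,a)$.

With $n(t)=\log t/\bar\beta$, the trigger is that of [1]. The difference is that a block pursues all pairs together, and stops as soon as its total cost reaches its budget. Let $Z_t$ be the total cost of the exploration steps up to time $t$.

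**Definition 1.** A run is *GLIE* if every pair is visited infinitely often and the fraction of exploration steps tends to zero.

This is the time-average form of the notion of Singh et al. [17], for which [1] proves convergence in probability.

**Definition 2.** An envelope has *diameter at most* $D\ge1$ if there is a stationary goal-conditioned policy $\rho$ such that, for every goal pair, initial state and monitor for $\mathcal P$, the expected number of steps before $\rho$ executes the goal is at most $D$.

For singleton sets, this says that some policy satisfies the hypothesis of [1] with $\bar D=D$.

**Definition 3.** The *flow cost* of a kernel is

$$C(P)=\min\Big\{\sum_{s,a}c(s,a)\mu(s,a)\ :\ \mu\ge1,\ \ \sum_a\mu(s',a)=\sum_{s,a}\mu(s,a)P(s'|s,a)\ \ \forall s'\Big\}.$$

The flow cost of an envelope is $C^*=\sup_{P\in\mathcal P}C(P)$.

Clearly $C^*\ge\kappa SA$, and Lemma 2 gives $C^*\le SA(D+1)$. The extra one accounts for executing the goal action. The constant can be far smaller than that of (1). Take two states, each with one action that stays and one that switches state with probability $1/D$. With unit costs $C^*=4$, whereas $SAD=4D$.

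**Theorem 1.** *For every process and every way of updating $\widehat Q$, there is a random variable $Y\ge0$ with $\mathbb E Y\le2$ such that the following holds almost surely. For every $t$, and every envelope of diameter at most $D$ in which all steps before $t$ lie,*

$$Z_t\le(1+20\varepsilon)\,C^*n(t)+\tilde O\big(\varepsilon^{-6}DSA\min\{D/\kappa,\,S\}\big)+Y.\tag{2}$$

*In particular, if all steps lie in one such envelope, $n(t)\to\infty$ and $n(t)=o(t)$, then the run is GLIE.*

The proof rests on the following guarantee for one block, established in Sections 3.1–3.3.

**Lemma 1.** *A block with budget $\tau$ has a good event, defined without reference to any envelope, whose probability given the past is at least $1-\tau^{-2}$. There is a threshold $\tau_*=\tilde O(\varepsilon^{-5}DSA\min\{D/\kappa,S\})$ with the following property. If the block is good, $\tau\ge\tau_*$, and its steps lie in an envelope of diameter at most $D$, then it visits every pair at least $(1-14\varepsilon)\tau/C^*$ times.*

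*Proof of Theorem 1.* Let $Y_0$ be the sum of the budgets of all blocks that are not good. Then $\mathbb EY_0\le\sum_j1/\tau_j=1+\varepsilon$.

Let $J$ be the last block started by time $t$. When it started, some pair had fewer than $n(t)$ visits. The budgets smaller than $\tau_*$ sum to at most $2\tau_*/\varepsilon$. Applying Lemma 1 to the other good blocks before $J$ gives

$$\sum_{j<J}\tau_j\le\frac{C^*n(t)}{1-14\varepsilon}+\frac{2\tau_*}{\varepsilon}+Y_0.$$

Block $j$ costs at most $\tau_j+1\le(1+\varepsilon)\tau_j$, and $\tau_J=\varepsilon\sum_{j<J}\tau_j+1/\varepsilon$. Hence

$$Z_t\le(1+\varepsilon)^2\sum_{j<J}\tau_j+2/\varepsilon.$$

Since $(1+\varepsilon)^2/(1-14\varepsilon)\le1+20\varepsilon$, this proves (2) with $Y=(1+\varepsilon)^2Y_0$.

For the last claim, the number of exploration steps is at most $Z_t/\kappa=o(t)$. Greedy steps therefore occur at arbitrarily late times. At each of them, every count is at least $n(t)$. ∎

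In a Markovian Mon-MDP, infinite visitation gives $\widehat Q\to Q^*$ under the assumptions of Corollary 1 of [1]. Because (2) holds for all envelopes at once, the diameter need not even stay bounded.

**Corollary 1.** *Let $n(t)=\log t/\bar\beta$ and $0<\eta<1$. Almost every run whose first $t$ steps lie, for each $t$, in an envelope of diameter $O(t^{1-\eta})$ is GLIE. No algorithm has this guarantee for diameter $O(t^{1+\eta})$.*

*Proof.* The first claim follows from (2) and $C^*\le SA(D+1)$. For the second, take two states. At time $t$, state 1 leads to state 2 with probability $t^{-1-\eta}$, while state 2 always leads back. By Borel–Cantelli, state 2 is visited finitely often. ∎

Unequal costs let us charge only for departures from the greedy policy. For a deterministic policy $\pi$, let $C^*_{\pi,\kappa}$ be the flow cost when the actions of $\pi$ cost $\kappa$ and all others cost one.

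**Corollary 2.** *Let each block use these costs for the policy that is greedy at its start, and let $n(t)\to\infty$. On almost every run that lies in an envelope of finite diameter and whose greedy policy is eventually a fixed $\pi$,*

$$\limsup_{t\to\infty}\frac{\text{number of non-greedy actions up to }t}{n(t)}\le(1+20\varepsilon)\,C^*_{\pi,\kappa}.$$

*For a finite envelope, $C^*_{\pi,\kappa}\to C^*_{\pi,0}$ as $\kappa\to0$.*

*Proof.* Lemma 1 is conditional on the past, so it applies to costs chosen at the start of a block. Repeat the proof of Theorem 1, adding the finitely many budgets used before the greedy policy settles. For the limit, evaluate each kernel's optimal flow for $\kappa=0$ under the perturbed cost. ∎

Theorem 2 shows that no policy improves on $C^*_{\pi,0}$.

### 3.1 Prices: When Exploration Pays for Itself

A block offers the agent an artificial price for each visit. We first show that, if the prices sum to more than $C^*$, they can cover the agent's costs against every monitor. In this subsection $\mathcal P$ has diameter at most $D$.

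**Lemma 2.**

*(a) For each state $z$ there is $h_z:\mathcal S\to[0,D]$ with $h_z(z)=0$ and*

$$1+\min_a\sup_{p\in\mathcal P(s,a)}p\cdot h_z\le h_z(s)\qquad(s\ne z).$$

*(b) For each kernel $P\in\mathcal P$ and each cost with values in $[0,1]$, there is $f:\mathcal S\to\mathbb R$ with $\max f-\min f\le D$ such that the numbers $c(s,a)+P(\cdot|s,a)\cdot f-f(s)$ are nonnegative and sum to $C(P)$. In particular, $C^*\le SA(D+1)$.*

*Proof.* (a) Run $\rho$ with a goal at $z$, and let $h_z(s)$ be the supremum over monitors of the expected time to reach $z$. A monitor can choose any first law and then continue in a nearly worst way. Thus $h_z(s)\ge1+\sum_a\rho(a|s)\sup_p p\cdot h_z$ for $s\neq z$.

(b) The kernel $P$ is communicating, so the uniform policy has a positive stationary distribution. The linear program of Definition 3 is therefore feasible, and duality gives $f$ with the stated signs and sum. Since $f(s)\le1+P(\cdot|s,a)\cdot f$, the process $f(s_t)+t$ is a submartingale under $P$ and $\rho$. Stopping it at $z$ gives $f(s)\le f(z)+D$. ∎

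Fix $R\ge D+1$. A price vector $r\in[0,R]^{\mathcal S\times\mathcal A}$ is *generous* if $\sum r>C^*$ or $\max r=R$.

**Lemma 3.** *If $r$ is generous, there are $h:\mathcal S\to[0,D]$ and $\pi:\mathcal S\to\mathcal A$ such that*

$$p\cdot h\le h(s)-c(s,\pi(s))+r(s,\pi(s))\qquad\text{for all }s\text{ and }p\in\mathcal P(s,\pi(s)).$$

*Proof.* Define the monotone, continuous operator

$$Tf(s)=\min_a\Big[c(s,a)-r(s,a)+\sup_{p\in\mathcal P(s,a)}p\cdot f\Big].$$

We need $Th\le h$. If $r(z,a)=R$ for some pair, take $h=h_z$.

Otherwise $\sum r>C^*$. Consider the nondecreasing sequence $f_0=0$, $f_{j+1}=\max\{0,Tf_j\}$. Suppose that $f_{j+1}$ is everywhere positive, so that $f_j\le f_{j+1}=Tf_j$. Given $\eta>0$, choose a kernel $P$ within $\eta$ of each supremum in $Tf_j$. Then every pair satisfies

$$c(s,a)-r(s,a)+P(\cdot|s,a)\cdot f_j-f_j(s)\ge-\eta.$$

Multiply by an optimal flow $\mu$ for $P$ and sum. The terms in $f_j$ cancel. Using $\mu\ge1$ and $\sum\mu\le C(P)/\kappa$, we get $\sum r\le(1+\eta/\kappa)C^*$. This is false for small $\eta$.

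Thus every $f_j$ has a zero, and by monotonicity they have a common zero $z$. Induction with Lemma 2(a) gives $f_j\le h_z$. The limit $h$ satisfies $h=\max\{0,Th\}$. ∎

### 3.2 Two Learners That Earn the Prices

A learner runs with parameters $R\ge1$ and $\delta\in(0,1)$. We number its steps $i=1,2,\dots$. Before each step it receives prices in $[0,R]$, which may depend on the past but never increase. Write $c_i$ and $r_i$ for the cost and price of the pair it plays. Its *deficit* after $m$ steps is

$$\sum_{i\le m}\big[(1-4\varepsilon)c_i-(1+4\varepsilon)r_i\big].$$

Each learner holds a vector $V_i\in\mathbb R^{\mathcal S}$. Put $\lambda=R/\varepsilon$ and

$$\xi_i=(1-2\varepsilon)c_i-r_i+V_i(s_{i+1})-V_i(s_i).$$

Call step $i$ *fair* if $\mathbb E[e^{\xi_i/\lambda}\mid\mathcal F_i]\le1$. Fairness is $\mathcal F_i$-measurable and refers to no envelope. Let $\Theta$ be the set of pairs $(u,\pi)$, where $\pi:\mathcal S\to\mathcal A$ and $u$ maps states to multiples of $\varepsilon\kappa$ in $[0,R]$.

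We say that $m$ is *admissible* if steps $1,\dots,m$ lie in an envelope of diameter at most $R-1$ for which the prices offered at step $m$ are generous.

**Lemma 4.** *If $m$ is admissible, there is $(u,\pi)\in\Theta$ such that every step $i\le m$ with $s_i\in\arg\max(V_i-u)$ and $a_i=\pi(s_i)$ is fair.*

*Proof.* Take $h$ and $\pi$ from Lemma 3 for the prices at step $m$. They also work for all earlier prices, which are at least as large. Let $\tilde u=\lambda\log(1+h/\lambda)$. If $a_i=\pi(s_i)$, then

$$\sum_{s'}p_i(s')e^{(\tilde u(s')-\tilde u(s_i))/\lambda}=\frac{\lambda+p_i\cdot h}{\lambda+h(s_i)}\le1+\frac{r_i-c_i}{\lambda+h(s_i)}\le e^{(r_i-(1-\varepsilon)c_i)/\lambda},$$

because $0\le h\le\varepsilon\lambda$. Obtain $u$ by rounding $\tilde u$ down to the grid. If $s_i$ maximizes $V_i-u$, then for every $s'$,

$$V_i(s')-V_i(s_i)\le u(s')-u(s_i)\le\tilde u(s')-\tilde u(s_i)+\varepsilon c_i.$$

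The two displays give fairness. ∎

The pair $(u,\pi)$ depends on the whole run, but the events below do not refer to it. We use Ville's inequality: a nonnegative supermartingale starting at one ever reaches $x$ with probability at most $1/x$. Probabilities are conditional on the past before the run, and $\iota=\log(SAR/(\varepsilon\kappa\delta))$.

**The counter learner.** Let $I=SA(R/(\varepsilon\kappa)+1)$ and $L=\log(I/\delta)$. Each state holds a value $V(s)$ and a counter, both initially zero, and a pointer to its first action. At step $i$:

1. Play the action indicated at $s_i$, and add $\xi_i$ to that state's counter.
2. If the counter exceeds $\lambda L$, reset it and advance the pointer cyclically.
3. If this advance completes a cycle of all $A$ actions, raise $V(s_i)$ by $\varepsilon\kappa$.

**Lemma 5.** *With probability at least $1-\delta$, the counter learner's deficit is $O(SAR^2\iota/(\varepsilon^2\kappa))$ at every admissible $m$.*

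*Proof.* A *stint* consists of the steps taken at one state between resets of its counter. It is identified by the state, its value and the action. At most $I$ stints have value at most $R$.

For each of these stints, the product of $e^{\xi_i/\lambda}$ over its fair steps is a supermartingale. By Ville's inequality and a union bound, with probability at least $1-\delta$ none of them ends having contained only fair steps. Work on this event.

Let $m$ be admissible and take $(u,\pi)$ from Lemma 4. We claim that $V_i\le u$ for $i\le m+1$. The first violation would raise some $V(s)$ from the level $u(s)$. This requires the stint $(s,u(s),\pi(s))$ to have ended. Throughout that stint $s$ maximizes $V_i-u$, so all its steps are fair, a contradiction.

Thus all values lie in $[0,R]$, and each stint contributes at most $\lambda L+R+1$ to $\sum_{i\le m}\xi_i$. The values rise by at most $SR$ in total, so telescoping gives

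$$\sum_{i\le m}\big[V_i(s_{i+1})-V_i(s_i)\big]\ge-SR.$$

Therefore $\sum_{i\le m}[(1-2\varepsilon)c_i-r_i]\le I(\lambda L+R+1)+SR$, and this also bounds the deficit. ∎

**The market learner.** This learner keeps weights $w_i$ on $\Theta$, initially all one. For $\theta=(u,\pi)$ put $g_\theta=e^{-u/\lambda}$, with values in $[e^{-\varepsilon},1]$. Let $b_i(x)=A+\mathbb 1\{x\ne s_i\}$, whose sum over states is $b=SA+S-1$. At step $i$, choose a minimizer $g_i\in(0,\infty)^{\mathcal S}$ of

$$\Psi_i(g)=\log\sum_{\theta}w_i(\theta)\max_x\frac{g_\theta(x)}{g(x)}+\sum_xb_i(x)g(x).$$

A minimizer exists because $\Psi_i(g)\ge\text{const}-\log\min g+\max g$. Set $V_i=-\lambda\log g_i$.

Let $q_i$ be the distribution on $\Theta$ proportional to the summands inside the logarithm at $g_i$. Let $\Theta_i(x)$ contain the hypotheses whose maximum is attained at $x$, that is, those with $x\in\arg\max(V_i-u)$. Optimality against lowering $g_i(x)$ alone, and against rescaling all of $g_i$, gives respectively

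$$q_i(\Theta_i(x))\ge b_i(x)g_i(x),\qquad\sum_xb_i(x)g_i(x)=1.\tag{3}$$

Since $b_i(s_i)=A$, there is an action $a_i$ such that $E_i=\{(u,\pi)\in\Theta_i(s_i):\pi(s_i)=a_i\}$ satisfies $q_i(E_i)\ge g_i(s_i)$. Play this action. With $\phi_i=g_i(s_i)/q_i(E_i)\le1$, multiply the weight of each $\theta\in E_i$ by

$$1-\phi_i+\phi_ie^{-\xi_i/\lambda}.$$

**Lemma 6.** *With probability at least $1-\delta$, the market learner's deficit is $O(S^2AR\iota/\varepsilon)$ at every admissible $m$.*

*Proof.* By (3), every $\Theta_i(x)$ contains some $\theta$. For it, $g_i(x)/g_i(x')\le g_\theta(x)/g_\theta(x')\le e^\varepsilon$ for all $x'$. Together with the normalization in (3), this gives

$$e^{-\varepsilon}/b\le g_i(x)\le e^\varepsilon/b.\tag{4}$$

Next we compare consecutive potentials at $g_i$:

$$\begin{aligned}
\Psi_{i+1}(g_i)-\Psi_i(g_i)&=\log\big(1+g_i(s_i)(e^{-\xi_i/\lambda}-1)\big)+g_i(s_i)-g_i(s_{i+1})\\
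&\le g_i(s_i)e^{-\xi_i/\lambda}-g_i(s_{i+1})\\
&=g_i(s_{i+1})\big(e^{(r_i-(1-2\varepsilon)c_i)/\lambda}-1\big)\\
&\le\frac{(1+4\varepsilon)r_i-(1-4\varepsilon)c_i}{\lambda b}.
\end{aligned}$$

The last line uses (4) and $e^{x-y}-1\le e^\varepsilon x-e^{-\varepsilon}y$ for $x,y\in[0,\varepsilon]$. Minimizing again can only lower the potential. Summing over $i$, and evaluating the two end potentials by (3) and (4), we bound the deficit after $m$ steps by

$$\lambda b\big(\min\Psi_1-\min\Psi_{m+1}\big)\le\lambda b\Big(\log\frac{|\Theta|}{\sum_\theta w_{m+1}(\theta)}+3\varepsilon\Big).\tag{5}$$

It remains to show that some weight survives. By convexity, $(1-\phi+\phi y)^{-1}\le1-\phi+\phi/y$. Hence, for each fixed $\theta$, the product of the reciprocals of its update factors over fair steps is a supermartingale. With probability at least $1-\delta$, all these products stay below $|\Theta|/\delta$.

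If $m$ is admissible, the hypothesis from Lemma 4 is updated only on fair steps up to $m$. Its weight is therefore at least $\delta/|\Theta|$. Substitute this in (5), and use $b\le2SA$ and $\log|\Theta|=O(S\iota)$. ∎

### 3.3 Exploration Blocks: Putting the Pieces Together

A block lowers the price of a pair at each visit. It raises all prices only after every learner has failed to earn them. Set

$$k=\Big\lceil\frac{\log(2SA)}{\varepsilon}\Big\rceil,\qquad y_0=\frac{k+1}{\varepsilon},\qquad\ell=\log\frac{3\tau}{\kappa},\qquad H=\Big\lceil\frac{9k\ell^2}{\varepsilon}\Big\rceil.$$

> **Algorithm 2 (block with budget $\tau$).** Let $y(s,a)$ be $y_0$ plus the number of visits in this block. Let $v(s,a)=\Lambda\,y(s,a)^{-(k+1)}$, with $\Lambda=\kappa y_0^{k+1}$ initially. Repeat the following epoch, stopping as soon as the block's total cost reaches $\tau$.
>
> 1. For each $R\in\{1,2,4,\dots\}$ with $R\le\tau$, and each of the two learners, start the learner afresh with $\delta=1/(H\tau^2)$ and prices $\min\{R,v\}$. Run it until its deficit exceeds $\varepsilon\tau/H$.
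> 2. Multiply $\Lambda$ by $1+\varepsilon$.

*Proof of Lemma 1.* Call the block good if the events in the proofs of Lemmas 5 and 6 hold for its first $H$ runs. This has probability at least $1-\tau^{-2}$.

Let $R_*$ be the power of two in $[D+1,2D+2)$. Let $B\ge1$ be the smaller of the bounds in Lemmas 5 and 6 for $R_*$. We require

$$\tau\ge R_*,\qquad\varepsilon\tau/H\ge B,\qquad\varepsilon\tau\ge SA(D+1)y_0.\tag{6}$$

Both $H$ and $B$ are polylogarithmic in $\tau$, so (6) holds above a threshold $\tau_*$ of the stated order.

*The prices stay small.* We claim that

$$\sum v\le(1+\varepsilon)C^*\tag{7}$$

throughout the block. Initially $\sum v=\kappa SA\le C^*$, and within an epoch the prices only fall. Consider a completed epoch whose runs are among the first $H$. In it, the learner with bound $B$ exceeded that bound, so its last prices were not generous. None of them was capped at $R_*$, and therefore $\sum v\le C^*$. Thus (7) still holds after $\Lambda$ is raised.

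We always have $y\le y_0+\tau/\kappa+1$, and $C^*\le SA\tau$. So (7) implies that $\Lambda$ has grown by a factor of at most $(3\tau/\kappa)^{k+2}$, which allows at most $3k\ell/\varepsilon$ epochs. Each epoch has at most $3\ell$ runs, so all runs in these epochs are among the first $H$. By induction, a further epoch would start with (7) still true, which is impossible. This proves (7), and shows that the block has at most $H$ runs.

*The prices are earned.* Each run ends with deficit at most $\varepsilon\tau/H+1\le2\varepsilon\tau/H$. The block costs at least $\tau$, so summing over its steps gives

$$(1+4\varepsilon)\sum_ir_i\ge(1-6\varepsilon)\tau.\tag{8}$$

*Earnings raise the smallest count.* Index pairs by $e$, and let $M(y)=(\sum_ey_e^{-k})^{-1/k}\le\min_ey_e$. Its partial derivatives are $(M/y_e)^{k+1}$. Since $M$ is increasing, a visit to $e$ raises it by at least

$$\big(M/(y_e+1)\big)^{k+1}\ge e^{-\varepsilon}(M/y_e)^{k+1}.$$

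The numbers $(M/y_e)^k$ sum to one, so convexity gives $\sum_e(M/y_e)^{k+1}\ge(SA)^{-1/k}\ge e^{-\varepsilon}$. The increase is thus at least $e^{-2\varepsilon}v_e/\sum v$, which is at least $e^{-3\varepsilon}r_i/C^*$ by (7).

By (8), the block ends with $\min y\ge(1-13\varepsilon)\tau/C^*$. Finally, subtract $y_0$, which is at most $\varepsilon\tau/C^*$ by (6). ∎

## 4 Lower Bounds

The leading constant cannot be improved for any envelope, even by an agent that knows the dynamics. The following is the reset-free form of the flow bound in [5].

**Theorem 2.** *Let the dynamics follow a kernel $P$ from an envelope of diameter at most $D$, and let the costs lie in $[0,1]$. For every policy and every stopping time $\sigma$ of finite mean,*

$$\mathbb E\sum_{t\le\sigma}c(s_t,a_t)\ge C(P)\min_{s,a}\mathbb EN_{\sigma+1}(s,a)-D.$$

*Proof.* Take $f$ from Lemma 2(b), and sum $c(s_t,a_t)+P(\cdot|s_t,a_t)\cdot f-f(s_t)$ over $t\le\sigma$. The expectation is at least $C(P)\min\mathbb EN_{\sigma+1}$. By optional stopping, the terms in $f$ contribute $\mathbb E[f(s_{\sigma+1})-f(s_1)]\le D$. ∎

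We turn to the additive term. With unit costs and $n(t)\equiv1$, Theorem 1 visits every pair in $\tilde O(DSA\min\{D,S\})$ expected steps. An agent given $\rho$ needs at most $SA(D+1)$. The gap is unavoidable.

**Theorem 3.** *Let $S,A\ge2$, $d=\lceil\log_AS\rceil$ and $m=d+1$, and suppose that $\min\{D,S\}\ge8m$. For every algorithm there are an envelope with $S$ states, $A$ actions and diameter at most $D$, a monitor for it, and an initial state, such that the expected time to reach a certain state is at least*

$$\frac{DSA\min\{D,S\}}{8192\,m}.$$

The monitor makes the agent search a tree for a hidden exit many times. After each search it replaces only the path to that exit. This uses few states, and keeps one stationary policy effective against every monitor.

*Proof.* Put

$$n_0=\lfloor S/16\rfloor,\qquad F=n_0A,\qquad K=\Big\lfloor\frac{\min\{D,S\}}{8m}\Big\rfloor,\qquad\alpha=\frac{4m}{D}.$$

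Then $1\le K\le F/2$ and $\alpha\le1/2$.

*States.* The *template* is the subtree spanned by the root and the leftmost $n_0$ leaves of the complete $A$-ary tree of depth $d$. It has at most $2n_0+d$ nodes. Actions at an inner node select its children, with surplus actions repeating the first child. A *door* is a leaf position together with an action, so there are $F$ doors. Draw doors $e_1,\dots,e_K,e_*$ independently and uniformly.

Let $T_1$ be a copy of the template. Form $T_{j+1}$ from $T_j$ by replacing the $m$ states on the path to $e_j$ with new states and sharing all others. New states are named by $j$ and their depth. Whenever a child is replaced, so is its parent. Hence each inner state has fixed deterministic transitions. Write $o_j$ for the root of $T_j$. Add a separate copy of the template, the *vault*, with root $o_*$.

These trees use at most $4n_0+(K+1)m\le S/2$ states. Call the remaining states *navigation states*. Number all states from $1$ to $S$, navigation states first, and let $z=1$. At navigation state $i$, action $a\in\{1,\dots,A\}$ leads to $\min\{S,A(i-1)+1+a\}$. Every state can be reached from $z$ through navigation states in at most $d$ steps. Every walk leaves the navigation states within $m$ steps.

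*Envelope.* For each $j$ such that a leaf $x$ belongs to $T_j$, put one law $\nu_j(x,a)$ into $\mathcal P(x,a)$. This law returns to $o_j$, unless $(x,a)$ is the door $e_j$ of $T_j$. In that case it goes to $o_*$ with probability $\alpha$ and to $o_j$ otherwise. In the vault, door $e_*$ leads to $z$, and every other door may lead to any of $o_1,\dots,o_K$.

*Diameter.* Consider a policy that follows the path to $e_j$ and takes that door in each $T_j$, and does the same for $e_*$ in the vault. These paths are disjoint, so the policy can be stationary.

On the vault path, let $h$ be the distance to $z$, so that $h(o_*)=m$ and $h(z)=0$. On path $j$, let $h$ be $m/\alpha+jm$ plus the height above the leaf. Each move along a path lowers $h$ by one. At the leaf $x$ of path $j$, the available laws are $\nu_j$ and returns to roots $o_i$ with $i<j$. The latter satisfy $h(o_i)\le h(x)-1$. For the former,

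$$(1-\alpha)h(o_j)+\alpha m=h(o_j)-\alpha\big(h(o_j)-m\big)\le h(o_j)-m=h(x)-1.$$

So $z$ is reached from any root within $m/\alpha+(K+1)m$ expected steps, against every monitor. From any other state, a root or $z$ is reached within $2m$ steps.

Given a goal, modify this policy to follow the navigation route from $z$ whenever it is on that route, and to play the goal action at the goal state. The diameter is then at most

$$m/\alpha+(K+4)m\le D/4+5D/8\le D.$$

*Time.* Start at $o_1$ in phase 1, and let all rewards be zero. In phase $j$ the monitor uses the laws $\nu_j$. When the agent tries a wrong vault door, the monitor moves to phase $\min\{j+1,K\}$ and sends the agent to that phase's root. We may assume that $z$ is reached almost surely, since otherwise the expected time is infinite.

When phase $j$ begins, $e_j$ is uniform and independent of the history. Until the agent enters the vault, it sees exactly what it would see if $T_j$ had no exit. It therefore enters within $i$ door attempts with probability at most $i\alpha/F$. The expected number of attempts is at least

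$$\sum_{i\ge0}(1-i\alpha/F)_+\ge F/(2\alpha),$$

and each attempt takes $m$ steps.

Similarly, the first $j-1$ vault visits find $e_*$ with probability at most $(j-1)/F\le1/2$. Hence each of the $K$ phases begins before $z$ is reached with probability at least $1/2$. The expected time, averaged over the doors, is at least

$$\frac K2\cdot\frac{mF}{2\alpha}=\frac{KFD}{16}.$$

Some choice of doors attains this average. The claim follows from $K\ge\min\{D,S\}/(16m)$ and $F\ge SA/32$. ∎

## 5 Discussion

Directed exploration remains GLIE without a supplied goal-conditioned policy, a fixed transition function or a bounded diameter. Its long-run cost per unit of quota is the flow cost of the worst kernel available to the monitor. The monitor's ability to adapt, and the agent's ignorance of the dynamics, affect only the additive term.

**Advantages.** The strategy needs no knowledge of $D$, $C^*$ or the envelope, and it uses no random actions. In ordinary MDPs, Theorem 1 replaces the leading term $\tilde O(DSAn)$ of [4] by $(1+\varepsilon)C^*n$, and the additive term $D^{3/2}S^2A$ by $DSA\min\{D,S\}$.

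**Limitations and Future Work.** First, the market learner takes time exponential in $S$. Omitting it leaves a model-free algorithm with $O(SA)$ memory, whose learner uses a constant number of arithmetic operations per step. The same proof then gives (2) with $D/\kappa$ in place of the minimum, which for unit costs is still optimal up to logarithms when $D\le S$. An efficient optimal algorithm for $D>S$ remains open.

Second, Theorem 3 uses a history-dependent monitor, so we do not claim that the additive term is optimal for a fixed kernel. We have not optimized its logarithms or its dependence on $\varepsilon$.

Finally, $C^*$ is optimal against the worst monitor for an envelope. A particular hidden monitor may be predictable enough to permit cheaper exploration.
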